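\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step (#1):} }

\begin{document}
\title[Compact control operators and singular memory]{A sharp singular value
condition for null controllability of the heat equation with singular memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Null controllability, heat equation with memory, singular kernel,
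compact control operator, singular values}
\subjclass[2020]{93B05, 45K05, 47B06}

\begin{abstract}
We study the Dirichlet heat equation on a smooth bounded domain of $\mathbb R^n$
with the memory kernel $\kappa(t)=\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$, where
$\alpha>0$, $\beta\ge0$ and $0<\nu<1$. The controls are square integrable and act
through a compact operator. We prove that a nonincreasing null sequence $(s_k)$ is
the sequence of singular values of some operator giving null controllability if
and only if $\inf_m m^{1/n}(s_1\cdots s_m)^{1/m}>0$. Necessity follows from a lower
bound for the cost of approximate controls, valid for every compact operator. For
sufficiency, we construct an operator that steers every $\mathrm L^2$ state to every
target in $\mathrm H^2\cap \mathrm H^1_0$ in any time, also in the presence of a
bounded H\"older continuous nonlinearity. Finally, we consider integral control
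operators on an interval. A symmetric kernel of class $C^{1/2}$ can give null
controllability, whereas kernels with modulus of continuity $o(h^{1/2})$ and
continuous positive semidefinite kernels never do.
\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the control system
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
w'(t)&=\A w(t)+\int_0^t\kappa(t-s)\A w(s)\dd s+\B u(t)+f(t,w(t)),
\quad t\in J:=(0,T],\\
w(0)&=\zeta
\end{aligned}
\right.
\end{equation}
in the real space $\W=\mathrm L^2(\Omega)$. Here $\Omega\subset\mathbb R^n$ is a
bounded domain with smooth boundary, $\A$ is the Dirichlet Laplacian with
$D(\A)=\mathrm H^2(\Omega)\cap \mathrm H^1_0(\Omega)$, and
$$\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},
\qquad \alpha>0,\quad \beta\ge0,\quad 0<\nu<1.$$
The control $u$ lies in $\mathrm L^2(J;\U)$ for a separable real Hilbert space
$\U$. The operator $\B:\U\to\W$ is compact, with singular values
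$s_1\ge s_2\ge\dots\ge0$. By the \emph{linear system} we mean \eqref{SEq} with
$f=0$.

Equations of this type go back to the heat conduction model of Coleman and Gurtin
\cite{CG}. Arora and Ponce \cite{AP} proved approximate controllability results
for \eqref{SEq} in an abstract setting. In their main example $\Omega=(0,\pi)$,
the nonlinearity is bounded, and $\B$ is an injective integral operator with a
continuous symmetric kernel. How far can their conclusion be strengthened? A
compact $\B$ cannot give exact controllability in the whole state space (compare
\cite{Tr}), so the natural next goal is null controllability. Without memory,
compactness is no obstacle to it: on an interval, one scalar control with a
suitable profile is enough \cite{FR}.

With memory, approximate controllability is known for many kernels
\cite{BI,HP,Pa}, while null controllability typically fails. Guerrero and
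Imanuvilov \cite{GI} showed this for a constant kernel, Halanay and Pandolfi
\cite{HP} for $C^1$ kernels, and Pandolfi \cite{Pa} for weakly singular ones.
Souza and Vanlaere \cite{SV} recently treated space-dependent kernels. Positive
results are available for moving control regions \cite{CZZ,WZZ}. The negative
results just cited concern controls on the boundary or in a subregion. They do not
cover an operator such as that of \cite{AP}, which acts on all of $\Omega$ and has
dense range. To our knowledge, it was not known how compact a null controlling
operator can be.

We give an exact answer in Theorem \ref{main}. There is a null controlling
operator with singular values $(s_k)$ if and only if
\begin{equation}\label{S}
\inf_{m\ge1}\ m^{1/n}\,(s_1s_2\cdots s_m)^{1/m}>0. \tag{S}
\end{equation}
The condition does not depend on $T,\alpha,\beta$ or $\nu$. It excludes every
operator of Schatten class $n$, and hence every square integrable kernel when
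$n\ge2$. It is strictly weaker than the termwise bound $s_k\ge ck^{-1/n}$ (Remark
\ref{dips}). The reason is that a channel of strength $s$ can control about
$\log(s^2\mu)$ modes with eigenvalues comparable to $\mu$, so strong channels can
make up for weak ones.

The necessity of \eqref{S} comes from a lower bound for the cost of approximate
controls (Theorem \ref{lower}). The operators built for sufficiency reach every
target in $D(\A)$, and they still do so when $f$ is bounded and H\"older
continuous (Theorem \ref{semi}). In Section \ref{app} we return to the example of
\cite{AP}. The kernel used there does not give null controllability, and accuracy
$\varepsilon$ costs at least $c\varepsilon^{-1/2}$. Among continuous kernels, the
largest H\"older exponent compatible with null controllability is $1/2$, and it is
attained (Theorem \ref{holder}).

Several ideas are borrowed. That the flow at time $T$ behaves like a multiple of
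$\A^{-1}$ is the mechanism behind \cite{HP}. The lower bound adapts the low-rank
approximation of Gramians \cite{Pe}, in particular the idea of Townsend and Wilber
\cite{TW} of approximating each singular direction to its own order. The
construction uses the moment method with Blaschke products \cite{FR,JP}. What we
add is the exact count of modes per channel, together with an allocation of the
spectrum to the channels that attains this count.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert space norms and
inner products, $*$ for convolution in time, and $C_0(\Omega)$ for the continuous
functions on $\overline\Omega$ that vanish on $\partial\Omega$. The letters $c,C$
denote positive constants, which may depend on $\Omega,T,\alpha,\beta,\nu$ and on
the other fixed data of a statement. Let $(e_j)$ be an orthonormal basis of $\W$
with $\A e_j=-\mu_je_j$ and $0<\mu_1\le\mu_2\le\cdots$. We use the two estimates
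\begin{equation}\label{weyl}
\mu_j=c_\Omega\, j^{2/n}\bigl(1+O(j^{-1/n})\bigr),\qquad
\sup_{x\in\Omega}\sum_{\mu_j\le\mu}e_j(x)^2\le C\mu^{n/2}.
\end{equation}
The first is Weyl's law with remainder \cite{Se}. The second follows from the heat
kernel bound $\sum_je^{-t\mu_j}e_j(x)^2\le(4\pi t)^{-n/2}$ at $t=1/\mu$.

\section{Well-posedness and resolvent}

For $\mu>0$, let $g(\cdot,\mu)$ solve $g'=-\mu(g+\kappa*g)$ with $g(0)=1$. The
resolvent family of the linear system \cite{AP,Pr} consists of the self-adjoint
operators
$$\G(t)z=\sum_{j\ge1}g(t,\mu_j)\langle z,e_j\rangle e_j .$$
A \emph{mild solution} of \eqref{SEq} is a function $w\in C([0,T];\W)$ such that
$$w=\G(\cdot)\zeta+\G*\bigl(\B u+f(\cdot,w)\bigr).$$
The Laplace transform of $g$ is
$$\widehat g(\lambda,\mu)=\frac1{\lambda+\mu a(\lambda)},\qquad
a(\lambda)=1+\widehat\kappa(\lambda)=1+\alpha(\lambda+\beta)^{-\nu}.$$
Fix $\theta\in(\pi/2,\pi/(1+\nu))$. If $0\le\arg\lambda\le\theta$, then $\lambda$,
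$\mu$ and $\mu\widehat\kappa(\lambda)$ have their arguments in
$[-\nu\theta,\theta]$, an interval of length less than $\pi$. By this and
conjugation, there is $C_0\ge1$ such that
\begin{equation}\label{sector}
|\widehat g(\lambda,\mu)|\le
\frac{C_0}{|\lambda|+\mu+\mu|\widehat\kappa(\lambda)|},
\qquad \lambda\ne0,\quad|\arg\lambda|\le\theta .
\end{equation}

\begin{lem}\label{basic}
The following statements hold.
\begin{itemize}
\item[(a)] For all $t,\mu>0$,
$$|g(t,\mu)|+\mu t|g(t,\mu)|+t|\partial_tg(t,\mu)|
+\mu\Bigl|\int_0^tg(s,\mu)\dd s\Bigr|\le C.$$
Moreover, $t\mapsto\A\G(t)\in\mathcal L(\W)$ is real analytic on $(0,\infty)$.
\item[(b)] $c/\mu\le\int_0^Tg(t,\mu)^2\dd t\le C/\mu$ for $\mu\ge\mu_1$.
\item[(c)] $\mu g(T,\mu)$ has a strictly negative limit as $\mu\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Gamma_t$ be the boundary of $\{|\arg\lambda|<\theta,\ |\lambda|>1/t\}$,
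oriented upwards. By \eqref{sector} and Laplace inversion,
$$g(t,\mu)=\frac1{2\pi i}\int_{\Gamma_t}e^{\lambda t}\,
\widehat g(\lambda,\mu)\dd\lambda .$$
The derivative and the primitive of $g$ are obtained by inserting the factors
$\lambda$ and $1/\lambda$. The bounds in (a) now follow from
$(|\lambda|+\mu)|\widehat g|\le C_0$ and
$$\int_{\Gamma_t}|e^{\lambda t}|\,|\mathrm d\lambda|\le \frac Ct,\qquad
\int_{\Gamma_t}|e^{\lambda t}|\,\frac{|\mathrm d\lambda|}{|\lambda|}\le C.$$
The same formula on the fixed contour $\Gamma_1$ gives the analyticity, because
$\mu\widehat g$ is bounded uniformly in $\mu$.

The upper bound in (b) follows from $|g|\le C\min\{1,(\mu t)^{-1}\}$. The equation
for $g$ gives $|\partial_tg|\le C\mu$ on $[0,T]$. Hence $g\ge1/2$ on $[0,c/\mu]$,
which proves the lower bound.

Finally, $\mu\widehat g(\lambda,\mu)\to1-\alpha/((\lambda+\beta)^\nu+\alpha)$ as
$\mu\to\infty$. This limit is holomorphic off $(-\infty,-\beta]$. We use dominated
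convergence and then collapse the contour onto that half-line, obtaining
\[
\lim_{\mu\to\infty}\mu g(T,\mu)=-\frac{e^{-\beta T}}{\pi}\int_0^\infty
\frac{\alpha r^\nu\sin(\nu\pi)}{|r^\nu e^{i\nu\pi}+\alpha|^2}\,e^{-rT}\dd r<0.
\qedhere
\]
\end{proof}

\begin{lem}\label{conv}
Let $h\in\mathrm L^2(J;\W)$ and $v=\G*h$. Then, for $t,t'\in[0,T]$,
$$\|(-\A)^{1/2}v(t)\|\le C\|h\|,\qquad \|v(t)-v(t')\|\le C|t-t'|^{1/2}\|h\|.$$
\end{lem}

\begin{proof}
Lemma \ref{basic}(a) gives $|g(s+\tau,\mu)-g(s,\mu)|\le C\min\{1,\tau/s\}$, so that
$$\int_0^\infty|g(s+\tau,\mu)-g(s,\mu)|^2\dd s+\int_0^\tau g(s,\mu)^2\dd s\le C\tau.$$
Apply the Cauchy--Schwarz inequality to each coordinate $\langle v,e_j\rangle$,
using Lemma \ref{basic}(b) for the first bound and this estimate for the second.
Then sum the squares over $j$.
\end{proof}

The next two lemmas measure, from opposite sides, how well modes with comparable
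eigenvalues can be told apart by their time dependence.

\begin{lem}\label{expand}
Put $\delta=1/(4C_0)$. For every $\mu_*>0$ there are real functions
$h_l\in\mathrm L^2(J)$, $l\ge0$, such that $\|h_l\|\le C4^{-l}\mu_*^{-1/2}$ and
$$g(\cdot,\mu)=\sum_{l\ge0}\Bigl(\frac{\mu_*-\mu}{\delta\mu_*}\Bigr)^lh_l
\qquad\text{whenever }|\mu-\mu_*|\le\delta\mu_* .$$
\end{lem}

\begin{proof}
Write $\widehat g_*=\widehat g(\cdot,\mu_*)$ and set
$\widehat h_l=(\delta\mu_*a\widehat g_*)^l\,\widehat g_*$. By \eqref{sector},
$$|\widehat h_l(\lambda)|\le \frac{C_04^{-l}}{|\lambda|+\mu_*},
\qquad\operatorname{Re}\lambda>0.$$
By the Paley--Wiener theorem, $\widehat h_l$ is the Laplace transform of a function
$h_l$ with the stated bound. This function is real because $\widehat h_l$ is real
on $(0,\infty)$. The expansion is the geometric series for
$\widehat g(\cdot,\mu)=\widehat g_*/(1-(\mu_*-\mu)a\widehat g_*)$.
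\end{proof}

\begin{lem}\label{recover}
Let $\Lambda\subset\mathbb N$ be finite, and suppose that the $\mu_i$,
$i\in\Lambda$, are distinct. For all real numbers $c_i$ and every $j\in\Lambda$,
$$|c_j|\le C\mu_j^{1/2}\prod_{i\in\Lambda\setminus\{j\}}
\frac{\mu_i+\mu_j+2}{|\mu_i-\mu_j|}\,
\Bigl(\int_0^\infty e^{-2t}\Bigl|\sum_{i\in\Lambda}c_ig(t,\mu_i)\Bigr|^2\dd t
\Bigr)^{1/2},$$
where $C$ does not depend on $\Lambda$ or $j$.
\end{lem}

\begin{proof}
On the line $\lambda=1+i\tau$ we have $\operatorname{Re}a\ge1$,
$\tau\operatorname{Im}a\le0$ and $|a|\le1+\alpha$. There the function
$\phi(\lambda)=\lambda/a(\lambda)$ satisfies
$$\operatorname{Re}\phi=\frac{\operatorname{Re}a+\tau\operatorname{Im}a}{|a|^2}\le1,
\qquad
\operatorname{Im}\phi=\frac{\tau\operatorname{Re}a-\operatorname{Im}a}{|a|^2},
\qquad |\phi'|\le1+\alpha .$$
In particular, $\operatorname{Im}\phi$ has the sign of $\tau$ and
$|\operatorname{Im}\phi|\ge|\tau|/(1+\alpha)^2$. So the curve
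$\gamma:\tau\mapsto\phi(1+i\tau)$ crosses the real axis exactly once, upwards, at
$\phi(1)\in(0,1)$. Define
$$F(\omega)=\sum_{i\in\Lambda}\frac{c_i}{\omega+\mu_i},\qquad
H(\omega)=\frac1{\mu_j+2-\omega}\prod_{i\in\Lambda\setminus\{j\}}
\frac{\mu_i+\omega}{\mu_i+2-\omega}.$$
The rational function $FH$ is $O(|\omega|^{-2})$ at infinity. Its only possible
poles are $-\mu_j$ and the points $\mu_i+2>1$. Closing $\gamma$ by a large arc on
the left, we obtain
$$c_jH(-\mu_j)=\frac1{2\pi i}\int_\gamma F(\omega)H(\omega)\dd\omega .$$
Each factor of the product in $H$ has modulus at most one when
$\operatorname{Re}\omega\le1$. Therefore
$|H(\phi(1+i\tau))|\le C/(\mu_j+|\tau|)$. Also
$F\circ\phi=a\sum_ic_i\widehat g(\cdot,\mu_i)$. The Cauchy--Schwarz inequality and
Plancherel's theorem give
$$|c_jH(-\mu_j)|\le C\mu_j^{-1/2}
\Bigl(\int_0^\infty e^{-2t}\Bigl|\sum_{i\in\Lambda}c_ig(t,\mu_i)\Bigr|^2\dd t
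\Bigr)^{1/2}.$$
It remains to note that
$|H(-\mu_j)|^{-1}=(2\mu_j+2)\prod_{i\ne j}(\mu_i+\mu_j+2)/|\mu_i-\mu_j|$.
\end{proof}

\section{Controllability of systems}

\subsection{Controllability operators}
We use one weak and one strong notion of controllability. Null controllability
for initial data in $\mathrm L^p(\Omega)$, with $2\le p\le\infty$, lies between
them.

\begin{Def}
The system is \emph{null controllable for continuous data} at time $T$ if every
$\zeta\in C_0(\Omega)$ admits a control and a mild solution with $w(T)=0$. It is
\emph{controllable onto $D(\A)$} at time $T$ if all $\zeta\in\W$ and
$\zeta_1\in D(\A)$ admit a control and a mild solution with $w(T)=\zeta_1$.
\end{Def}

Let $\mathrm P_Tu=(\G*\B u)(T)$, so that
$(\mathrm P_T^*z)(t)=\B^*\G(T-t)z$. Consider the inequality
\begin{equation}\label{O}
\|\A^{-1}z\|^2\le C\int_0^T\|\B^*\G(t)z\|^2\dd t,\qquad z\in\W. \tag{O}
\end{equation}

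\begin{lem}\label{dual}
If \eqref{O} holds, then there is a bounded linear operator
$\mathrm S:D(\A)\to\mathrm L^2(J;\U)$ with $\mathrm P_T\mathrm Sy=y$ for
$y\in D(\A)$, and the linear system is controllable onto $D(\A)$ at time $T$.
\end{lem}

\begin{proof}
By Douglas' lemma \cite{Do}, the inequality $\|\A^{-1}z\|\le C\|\mathrm P_T^*z\|$
gives a bounded $\mathrm S_0$ with $\A^{-1}=\mathrm P_T\mathrm S_0$. Put
$\mathrm S=\mathrm S_0\A$. Since $\G(T)\zeta\in D(\A)$ by Lemma \ref{basic}(a), we
may take $u=\mathrm S(\zeta_1-\G(T)\zeta)$.
\end{proof}

\begin{lem}\label{finite}
If $\B$ is compact and
\begin{equation}\label{Oinf}
\|\A^{-1}z\|^2\le C\int_0^\infty e^{-2t}\|\B^*\G(t)z\|^2\dd t,\qquad z\in\W,
\end{equation}
then \eqref{O} holds for every $T>0$.
\end{lem}

\begin{proof}
Otherwise there are $y_i=\A^{-1}z_i$ with $\|y_i\|=1$ and
$\int_0^T\|\B^*\A\G(t)y_i\|^2\dd t\to0$. We may assume that $y_i\to y$ weakly. For
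each $t>0$ the operator $\B^*\A\G(t)$ is compact, so
$\B^*\A\G(t)y_i\to\B^*\A\G(t)y$ in norm. By Fatou's lemma the limit vanishes on
$(0,T)$, and by analyticity it vanishes on $(0,\infty)$. Since
$\|\A\G(t)\|\le C/T$ for $t\ge T$, dominated convergence gives
$$\int_T^\infty e^{-2t}\|\B^*\A\G(t)y_i\|^2\dd t\to0.$$
Now \eqref{Oinf} forces $\|y_i\|\to0$, a contradiction.
\end{proof}

The singular values will enter through the nondecreasing function
$$\Phi(r)=\sum_{k\ge1}\log^+(rs_k),\qquad r>0 .$$
By Lemma \ref{legendre}, condition \eqref{S} is equivalent to
$\liminf_{r\to\infty}\Phi(r)/r^n>0$.

\subsection{Lower bound for the control cost}
Let $K>0$ and $\varepsilon\ge0$. We call $(K,\varepsilon)$ \emph{attainable} if
every $\zeta\in C_0(\Omega)$ with $\|\zeta\|_\infty\le1$ admits a control with
$\|u\|\le K$ for which the solution of the linear system satisfies
$\|w(T)\|\le\varepsilon$.

\begin{theorem}\label{lower}
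There are positive constants $c,C,m_0$, depending only on
$\Omega,T,\alpha,\beta,\nu$, with the following property. For every compact $\B$
and every attainable pair $(K,\varepsilon)$,
$$\Phi\bigl(CKm^{1/n}\bigr)\ge cm\qquad
\text{for all integers }m\ge m_0\text{ with }\varepsilon m^{2/n}\le c.$$
\end{theorem}

\begin{proof}
Let $E$ be the span of the $e_j$ with $\mu_m\le\mu_j\le(1+\delta)\mu_m$, where
$\delta$ is as in Lemma \ref{expand}. By \eqref{weyl} and Lemma \ref{basic}(c), for
$m\ge m_0$ we have
\begin{equation}\label{band}
\dim E\ge2c_1m,\qquad \sum_{e_j\in E}e_j(x)^2\le Cm,\qquad
\|\G(T)z\|\ge c\mu_m^{-1}\|z\|\quad(z\in E).
\end{equation}

\step{1} \emph{A poorly observed subspace.}
The operator $X=(\mu_m+\A)/(\delta\mu_m)$ maps $E$ into itself with norm at most
one. By Lemma \ref{expand},
$$\B^*\G(t)z=\sum_{l\ge0}h_l(t)\,\B^*X^lz,\qquad z\in E .$$
Choose orthonormal vectors $v_k\in\W$, one for each $s_k>0$, such that
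$\|\B^*y\|^2=\sum_ks_k^2\langle y,v_k\rangle^2$. For $r>0$ put
$$V=\bigl\{z\in E:\ \langle X^lz,v_k\rangle=0
\text{ for all }k\ge1,\ l\ge0\text{ with }rs_k>2^l\bigr\}.$$
An index $k$ with $rs_k>1$ contributes
$\lceil\log_2(rs_k)\rceil\le\log_2(2rs_k)$ conditions. So the codimension of $V$ in
$E$ is at most $\Phi(2r)/\log2$. For $z\in V$ we have
$\|\B^*X^lz\|\le2^lr^{-1}\|z\|$, and hence
\begin{equation}\label{poor}
\|\mathrm P_T^*z\|\le\sum_{l\ge0}\|h_l\|\,2^lr^{-1}\|z\|
\le C_1\mu_m^{-1/2}r^{-1}\|z\| .
\end{equation}

\step{2} \emph{Testing the controls.}
Suppose that $\Phi(2r)\le c_1m\log2$. By \eqref{band}, the subspace
$\G(T)V\subset E$ has dimension at least $c_1m$. The sum of the squares of an
orthonormal basis of this subspace is pointwise at most
$\sum_{e_j\in E}e_j^2\le Cm$. Lemma \ref{gauss} therefore gives $z\in V$ with
$\|z\|=1$ and
$$\|\G(T)z\|_{\mathrm L^1(\Omega)}\ge c\|\G(T)z\|\ge c_2\mu_m^{-1}.$$
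Let $\zeta\in C_0(\Omega)$ with $\|\zeta\|_\infty\le1$, and let $u$ be a control
provided by the attainable pair. By \eqref{poor},
$$\langle\zeta,\G(T)z\rangle=\langle w(T),z\rangle-\langle u,\mathrm P_T^*z\rangle
\le\varepsilon+C_1K\mu_m^{-1/2}r^{-1}.$$
The supremum of the left side over $\zeta$ is $\|\G(T)z\|_{\mathrm L^1}$. Thus
$$c_2\mu_m^{-1}\le\varepsilon+C_1K\mu_m^{-1/2}r^{-1}.$$
This is impossible if $\varepsilon\mu_m\le c_2/3$ and $r=3C_1K\mu_m^{1/2}/c_2$. For
these values we must have $\Phi(2r)>c_1m\log2$. Since $\mu_m\le Cm^{2/n}$, the
theorem follows.
\end{proof}

\begin{cor}\label{cost}
Let $(K,\varepsilon)$ be attainable, with $\varepsilon>0$ sufficiently small. In
the following statements the constants may depend on $\B$.
\begin{itemize}
\item[(i)] If $s_k=O(k^{-\gamma/n})$ with $\gamma>1$, then
$K\ge c\,\varepsilon^{-(\gamma-1)/2}$. This order is attained by
$\B=(-\A)^{-\gamma/2}$.
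\item[(ii)] If $\B$ has finite rank, then $K\ge\exp(c\,\varepsilon^{-n/2})$.
\end{itemize}
\end{cor}

\begin{proof}
We have $\Phi(r)\le Cr^{n/\gamma}$ in case (i) and $\Phi(r)\le C\log^+(Cr)$ in case
(ii). Both lower bounds follow from Theorem \ref{lower} with $m$ comparable to
$\varepsilon^{-n/2}$.

For $\B=(-\A)^{-\gamma/2}$ the modes decouple. The $j$-th mode is brought to zero
by a control of norm
$$\frac{\mu_j^{\gamma/2}|g(T,\mu_j)\langle\zeta,e_j\rangle|}
{\|g(\cdot,\mu_j)\|_{\mathrm L^2(J)}}
\le C\mu_j^{(\gamma-1)/2}|\langle\zeta,e_j\rangle|.$$
Do this for all $\mu_j\le C'/\varepsilon$. For $C'$ large, the other modes
contribute at most $\varepsilon$ to $\|w(T)\|$, by Lemma \ref{basic}(a).
\end{proof}

\subsection{Null controllability of the linear system}
We can now prove the main result.

\begin{theorem}\label{main}
Let $s_1\ge s_2\ge\dots\ge0$ with $s_k\to0$. The following are equivalent.
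\begin{itemize}
\item[(a)] For some compact $\B:\U\to\W$ with singular values $(s_k)$, some $T>0$
and some admissible $\alpha,\beta,\nu$, the linear system is null controllable for
continuous data at time $T$.
\item[(b)] There is a compact, self-adjoint, nonnegative $\B:\W\to\W$ with singular
values $(s_k)$ such that, for every $T>0$ and all admissible $\alpha,\beta,\nu$,
inequality \eqref{O} holds and the linear system is controllable onto $D(\A)$ at
time $T$.
\item[(c)] Condition \eqref{S} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). The map that sends $\zeta\in C_0(\Omega)$ to
its null control of least norm is linear and has closed graph. Hence some pair
$(K,0)$ is attainable. Theorem \ref{lower} and the monotonicity of $\Phi$ give
$\liminf\Phi(r)/r^n>0$, which is (c).

Now assume (c). All $s_k$ are positive, and after multiplying them by a constant we
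may suppose that $s_1\le1$. Fix $c_0>0$ with $\Phi(r)\ge c_0r^n$ for large $r$. We
shall split the modes into disjoint sets $\Lambda_k$ and let the $k$-th channel
control the modes in $\Lambda_k$. The construction has two parameters. The first,
$\sigma\in(0,1/2]$, is fixed in Step (2) and depends only on $n$. The second is an
integer $q_0$, taken large in terms of $\sigma$, $(s_k)$ and $\Omega$.

\step{1} \emph{Allocation of the modes.}
For $k<2^{q_0}$ put $\Lambda_k=\{k\}$. For $q\ge q_0$ put
$$I_q=\{2^q,\dots,2^{q+1}-1\},\qquad R_q=2^{q_0+q/n},\qquad
\ell_{k,q}=\log(R_qs_k)\le2q .$$
Call $k$ \emph{available} for $I_q$ if $k\ge2^{q_0}$, $k\equiv q\pmod2$ and
$\ell_{k,q}\ge0$. Only finitely many $k$ are available. For each of them, let
$d_{k,q}\in\{1,2,4,\dots\}$ be the largest power of two not exceeding
$1+\sigma\ell_{k,q}$. These numbers are nonincreasing in $k$, and
$$\tfrac\sigma2\,\ell_{k,q}\le d_{k,q}\le1+\sigma\ell_{k,q}\le2q\le2^q .$$
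Since $\ell_{k,q}$ is nonincreasing in $k$, for $q_0$ large and all $q\ge q_0$ we
have
$$\sum_{k\text{ available}}d_{k,q}\ge\frac\sigma4\sum_{k>2^{q_0}}\log^+(R_qs_k)
\ge\frac\sigma4\bigl(\Phi(R_q)-2^{q_0}\cdot2q\bigr)
\ge\frac\sigma4\,2^{q_0}\bigl(c_02^q-2q\bigr)\ge2^q .$$
By Lemma \ref{kraft}, we can partition $I_q$ among an initial segment of the
available indices, so that $k$ receives an arithmetic progression with $d_{k,q}$
terms and difference $2^q/d_{k,q}$. For $k\ge2^{q_0}$, let $\Lambda_k$ be the union
of the progressions that $k$ receives. The sets $\Lambda_k$, some of which may be
empty, partition $\mathbb N$.

For $j\in\Lambda_k\cap I_q$ write $\ell(j)=\ell_{k,q}$. When $k$ is fixed, the
numbers $\ell_{k,q}$ increase with $q$ in steps of $(\log2)/n$. Consequently,
uniformly in $k\ge2^{q_0}$,
\begin{equation}\label{summ}
\sum_{j\in\Lambda_k}e^{-\ell(j)/2}
\le\sum_{q:\ \ell_{k,q}\ge0}(1+\ell_{k,q})e^{-\ell_{k,q}/2}\le C .
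\end{equation}

\step{2} \emph{Separation within a channel.}
Fix $k\ge2^{q_0}$. Let $i<j$ belong to $\Lambda_k$, with $i\in I_q$. If
$j\in I_q$, then $j-i\ge2^q/(2q)$. Otherwise $j\ge2^{q+2}$, by the parity rule. In
both cases $j/i\ge1+1/(4q)$. By \eqref{weyl},
$$\log(\mu_j/\mu_i)=\tfrac2n\log(j/i)+O(2^{-q/n}).$$
So for $q_0$ large we have $\mu_j/\mu_i\ge(j/i)^{1/n}$ and $\mu_i\ge1$. In
particular, the eigenvalues indexed by $\Lambda_k$ are distinct, and
$$0\le\log\frac{\mu_i+\mu_j+2}{\mu_j-\mu_i}\le\psi\bigl(\log(j/i)\bigr),\qquad
\psi(x):=\log\Bigl(1+\frac4{e^{x/n}-1}\Bigr).$$
The function $\psi$ is decreasing and integrable on $(0,\infty)$, and
$\psi(x)=O(e^{-x/n})$ at infinity.

Now fix $j\in\Lambda_k\cap I_q$ and set
$$\Pi_j=\prod_{i\in\Lambda_k\setminus\{j\}}\frac{\mu_i+\mu_j+2}{|\mu_i-\mu_j|}.$$
An index $i\ne j$ in $\Lambda_k\cap I_q$ satisfies $|i-j|=l2^q/d_{k,q}$ for an
integer $l\ge1$, and then $|\log(i/j)|\ge l/(2d_{k,q})$. These indices contribute
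to $\log\Pi_j$ at most
$$2\sum_{l\ge1}\psi\Bigl(\frac l{2d_{k,q}}\Bigr)
\le4d_{k,q}\int_0^\infty\psi(x)\dd x .$$
Any other block $I_{q'}$ that meets $\Lambda_k$ has $|q'-q|\ge2$. It contains at
most $1+\sigma\ell_{k,q}+|q'-q|$ elements of $\Lambda_k$, and each contributes at
most $\psi((|q'-q|-1)\log2)$. Summing over $q'$, we find
$$\log\Pi_j\le C_n\bigl(1+\sigma\ell(j)\bigr),$$
where $C_n\ge1$ depends only on $n$. We fix $\sigma=1/(4C_n)$, so that
\begin{equation}\label{Pi}
\Pi_j\le Ce^{\ell(j)/4}.
\end{equation}

\step{3} \emph{The control operator.}
Put $v_k=e_k$ for $k<2^{q_0}$. If $k\ge2^{q_0}$ and $\Lambda_k\ne\emptyset$, put
$$v_k=\gamma_k\sum_{j\in\Lambda_k}e^{-\ell(j)/4}e_j ,$$
with $\gamma_k>0$ chosen so that $\|v_k\|=1$. By \eqref{summ}, $\gamma_k\ge c$
uniformly in $k$. These vectors are orthonormal. The index $k=2^{q_0}$ is the first
available one for every even $q\ge q_0$, so $\Lambda_{2^{q_0}}$ is infinite. Hence
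the orthogonal complement of the vectors defined so far has infinite dimension, and
we choose in it orthonormal vectors $v_k$ for the indices with
$\Lambda_k=\emptyset$. Define
$$\B=\sum_{k\ge1}s_k\langle\cdot,v_k\rangle v_k .$$
This operator is compact, self-adjoint and nonnegative, and its singular values are
$(s_k)$. It does not depend on $T,\alpha,\beta,\nu$.

\step{4} \emph{Observability.}
Let $z=\sum_jz_je_j$ be a finite sum, and put
$$O_k^2=\int_0^\infty e^{-2t}s_k^2\langle\G(t)z,v_k\rangle^2\dd t,\qquad
\text{so that}\qquad
\sum_kO_k^2=\int_0^\infty e^{-2t}\|\B^*\G(t)z\|^2\dd t .$$
Let $k\ge2^{q_0}$ and $j\in\Lambda_k\cap I_q$. Since $s_k=e^{\ell(j)}/R_q$, the
coefficient of $g(t,\mu_j)$ in $s_k\langle\G(t)z,v_k\rangle$ is
$\gamma_kR_q^{-1}e^{3\ell(j)/4}z_j$. Lemma \ref{recover} and \eqref{Pi} give
$$R_q^{-1}e^{3\ell(j)/4}|z_j|\le C\mu_j^{1/2}e^{\ell(j)/4}O_k .$$
As $q_0$ is now fixed, \eqref{weyl} shows that $R_q\le C\mu_j^{1/2}$. Therefore
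$|z_j|/\mu_j\le Ce^{-\ell(j)/2}O_k$, and \eqref{summ} yields
$$\sum_{j\in\Lambda_k}\frac{z_j^2}{\mu_j^2}\le CO_k^2 ,$$
with $C$ independent of $k$. For the finitely many $k<2^{q_0}$ the same bound
follows directly from Lemma \ref{recover}. Summing over $k$ proves \eqref{Oinf} for
finite sums, and by density for all $z\in\W$. Lemmas \ref{finite} and \ref{dual}
now give (b).
\end{proof}

\begin{rem}\label{schatten}
Since $(m!)^{1/m}\ge m/e$, condition \eqref{S} fails whenever $k^{1/n}s_k\to0$, and
in particular whenever $\sum_ks_k^n<\infty$. For $n\ge2$ this rules out every
Hilbert--Schmidt operator.
\end{rem}

\begin{rem}\label{dips}
Condition \eqref{S} does not imply $s_k\ge ck^{-1/n}$. Choose integers $m_i\ge3$
so that the intervals $[\sqrt{m_i},M_i]$, with $M_i=m_i\log m_i$, are disjoint. Put
$$s_k=m_i^{-1/(2n)}\quad(\sqrt{m_i}\le k<m_i),\qquad
s_k=M_i^{-1/n}\quad(m_i\le k\le M_i),$$
and $s_k=k^{-1/n}$ otherwise. Let $t=(r/e)^n$. If $t$ lies in no interval
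$[m_i,M_i]$, then $rs_k\ge e$ for all $k\le t$, so $\Phi(r)\ge\lfloor t\rfloor$. If
$t\in[m_i,M_i]$, then $\Phi(r)\ge(m_i-1)(\log m_i)/(2n)\ge t/(4n)$. Thus \eqref{S}
holds, although $s_k=(k\log k)^{-1/n}$ for infinitely many $k$.

No deeper drops are possible. Indeed, under \eqref{S} we have
$c_0r^n\le\Phi(r)\le k\log(rs_1)$ at $r=1/s_k$ for large $k$, and this gives
$s_k\ge c(k\log k)^{-1/n}$.
\end{rem}

\subsection{Semilinear control problem}
We impose the following condition on the nonlinear term.
\begin{itemize}
\item[\textbf{\textit{(H)}}] The map $f:[0,T]\times\W\to\W$ is bounded, and there is
$\vartheta\in(0,1]$ such that
$$\|f(t,w)-f(t',w')\|\le C\bigl(|t-t'|+\|w-w'\|\bigr)^\vartheta
\quad\text{for all }t,t',w,w'.$$
\end{itemize}
No smallness is required.

\begin{theorem}\label{semi}
If \eqref{O} and \textbf{\textit{(H)}} hold, then \eqref{SEq} is controllable onto
$D(\A)$ at time $T$. In particular, this applies to the operators of Theorem
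\ref{main}\textup{(b)}.
\end{theorem}

\begin{proof}
Fix $\zeta\in\W$ and $\zeta_1\in D(\A)$. For $M\ge1$, consider the closed convex
set
$$Q_M=\bigl\{v\in C([0,T];\W):\ v(0)=0,\ \|v(t)-v(t')\|\le M|t-t'|^{1/2}
\text{ for all }t,t'\bigr\}.$$
For $v\in Q_M$ put $F_v(t)=f(t,\G(t)\zeta+v(t))$ and $y_v=(\G*F_v)(T)$. The
constants below do not depend on $M$.

\step{1} \emph{The vector $y_v$ lies in $D(\A)$.}
Lemma \ref{basic}(a) gives $\|\G(T-t)\zeta-\G(T)\zeta\|\le Ct$ for $t\in[0,T]$. By
\textbf{\textit{(H)}},
$$\|F_v(T-t)-F_v(T)\|\le C\min\{1,(M^2t)^{\vartheta/2}\}.$$
Since $\|\A\G(t)\|\le C/t$ and $\A\int_0^T\G(t)\dd t$ is bounded, we have
$y_v\in D(\A)$ and
$$\A y_v=\A\int_0^T\G(t)F_v(T)\dd t
+\int_0^T\A\G(t)\bigl[F_v(T-t)-F_v(T)\bigr]\dd t .$$
It follows that $\|\A y_v\|\le C(1+\log M)$. By dominated convergence,
$v\mapsto\A y_v$ is continuous on $Q_M$.

\step{2} \emph{The fixed point.}
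With $\mathrm S$ as in Lemma \ref{dual}, define
$$u_v=\mathrm S\bigl(\zeta_1-\G(T)\zeta-y_v\bigr),\qquad
\mathcal Pv=\G*(\B u_v+F_v).$$
The map $\mathcal P$ is continuous on $Q_M$. By Step (1) and Lemma \ref{conv}, the
function $\mathcal Pv$ is $\frac12$-H\"older continuous with constant
$C(1+\log M)$. So $\mathcal P(Q_M)\subset Q_M$ when $M$ is large. Lemma \ref{conv}
also shows that the values of the functions $\mathcal Pv$ lie in a bounded subset
of $\mathrm H^1_0(\Omega)$. Hence $\mathcal P(Q_M)$ is relatively compact, by the
Arzel\`a--Ascoli theorem, and Schauder's theorem provides a fixed point $v$. Then
$w=\G(\cdot)\zeta+v$ is a mild solution with control $u_v$, and
$w(T)=\G(T)\zeta+\mathrm P_Tu_v+y_v=\zeta_1$.
\end{proof}

\section{Application}\label{app}

We apply the results to the control system treated in \cite[Section 4]{AP}.

\begin{Ex}\label{ex}
Let $\Omega=(0,\pi)$ and $\U=\W=\mathrm L^2(0,\pi)$, so that $\mu_j=j^2$ and
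$e_j(\xi)=\sqrt{2/\pi}\sin j\xi$. For $b\in C([0,\pi]^2)$ and $k_0\ge0$, let
$$(\B u)(\xi)=\int_0^\pi b(\eta,\xi)u(\eta)\dd\eta,\qquad
f(t,w)(\xi)=k_0\cos\Bigl(\frac{2\pi t}T\Bigr)\sin w(\xi).$$
The map $f$ is bounded and Lipschitz continuous, so it satisfies
\textbf{\textit{(H)}}.
\end{Ex}

\noindent\textbf{Case 1: the kernel of \cite{AP}.}
This kernel can be written as $b(\eta,\xi)=\pi\max\{\eta,\xi\}-\eta\xi$. Then
$(\B u)''=\pi u$, so $\B-\pi\A^{-1}$ has rank at most two and
$s_{k+2}\le\pi k^{-2}$. By Theorem \ref{main}, at each time $T$ there is a datum in
$C_0(\Omega)$ that the linear system cannot steer to zero. By Corollary \ref{cost},
every attainable pair with $\varepsilon$ small has $K\ge c\varepsilon^{-1/2}$.

This also limits the regulator used in \cite{AP}. For the linear system and
$0<\lambda\le1$, let $V_\lambda$ be the supremum of
$\min_u(\|w(T)\|^2+\lambda\|u\|^2)$ over the unit ball of $C_0(\Omega)$. The pair
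$(\sqrt{V_\lambda/\lambda},\sqrt{V_\lambda})$ is attainable, and therefore
$V_\lambda\ge c\lambda^{2/3}$.

\medskip
\noindent\textbf{Case 2: arbitrary continuous kernels.}
Put
$$\omega_b(h)=\sup\bigl\{|b(\eta,\xi)-b(\eta,\xi')|:\ \eta,\xi,\xi'\in[0,\pi],\
|\xi-\xi'|\le h\bigr\}.$$

\begin{theorem}\label{holder}
In the setting of Example \ref{ex}, the following statements hold.
\begin{itemize}
\item[(i)] Suppose that the linear system is null controllable for continuous data
at some time. Then $\omega_b(h)\ge c\sqrt h$ for $0<h\le\pi$, and $b$ is not a
symmetric positive semidefinite kernel.
\item[(ii)] There is a symmetric kernel $b\in C^{1/2}([0,\pi]^2)$, with $\B$
injective, that has the following property. For every $T>0$, $k_0\ge0$ and
$\zeta\in\W$, the set of states $w(T)$ reachable by \eqref{SEq} is exactly $D(\A)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{main}, condition \eqref{S} holds with $n=1$. A continuous
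symmetric positive semidefinite kernel has $\sum_ks_k<\infty$ by Mercer's theorem,
so it is excluded by Remark \ref{schatten}.

For the first assertion we start from a classical estimate of singular values
(compare \cite[Chapter III]{GK}). Divide $[0,\pi]$ into $k$ equal intervals and
freeze $\xi$ in each of them. This gives an operator of rank at most $k$ whose
Hilbert--Schmidt distance from $\B$ is at most $\pi\omega_b(\pi/k)$. Hence
$$ks_{2k}^2\le\sum_{i>k}s_i^2\le\pi^2\omega_b(\pi/k)^2.$$
Since $\omega_b$ is nondecreasing and subadditive, we obtain
$s_k\le Ck^{-1/2}\omega_b(\pi/k)$ for $k\ge2$. Enlarging $C$ covers $k=1$, because
$\omega_b(\pi)=0$ would force $s_2=0$. For $k\le m$, subadditivity also gives
$\omega_b(\pi/k)\le2(m/k)\omega_b(\pi/m)$, so that
$$s_k\le C(m/k)^{3/2}m^{-1/2}\omega_b(\pi/m).$$
Taking geometric means over $k\le m$ and using \eqref{S}, we find
$$c/m\le(s_1\cdots s_m)^{1/m}\le Cm^{-1/2}\omega_b(\pi/m).$$
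By monotonicity, $\omega_b(h)\ge c\sqrt h$ for $0<h\le\pi$.

(ii) By the Rudin--Shapiro theorem \cite{Ru}, there are signs $\epsilon_j=\pm1$
such that $|\sum_{j=1}^N\epsilon_je^{ijx}|\le C\sqrt N$ for all $N$ and all real
$x$. Put
$$\varphi(x)=\sum_{j\ge1}\frac{\epsilon_j}j\cos jx,\qquad
b(\eta,\xi)=\frac{\varphi(\eta-\xi)-\varphi(\eta+\xi)}\pi
=\sum_{j\ge1}\frac{\epsilon_j}je_j(\eta)e_j(\xi).$$
Summation by parts bounds the tail $j>N$ of the first series by $CN^{-1/2}$. The
derivative of its $N$-th partial sum is bounded by $C\sqrt N$. Taking $N$
comparable to $1/h$ gives $|\varphi(x+h)-\varphi(x)|\le C\sqrt h$. Thus $b$ is
symmetric and of class $C^{1/2}$.

We have $\B e_j=\epsilon_jj^{-1}e_j$, so $\B$ is injective. By Lemma
\ref{basic}(b),
$$\int_0^T\|\B^*\G(t)z\|^2\dd t
=\sum_{j\ge1}\frac{\langle z,e_j\rangle^2}{j^2}\int_0^Tg(t,j^2)^2\dd t
\ge c\|\A^{-1}z\|^2 .$$
So \eqref{O} holds, and Theorem \ref{semi} shows that every element of $D(\A)$ is
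reachable.

Conversely, let $w$ be a mild solution with control $u$. By Lemma \ref{conv}, the
function $v=w-\G(\cdot)\zeta$ lies in some $Q_M$. Hence $y_v\in D(\A)$, by Step (1)
of the proof of Theorem \ref{semi}. The upper bound in Lemma \ref{basic}(b), applied
to each coordinate, gives $\|\A\mathrm P_Tu\|\le C\|u\|$. Therefore
$w(T)=\G(T)\zeta+\mathrm P_Tu+y_v\in D(\A)$.
\end{proof}

Since $C_0(\Omega)\subset\mathrm L^p(\Omega)\subset\W$, both cases apply to initial
data in the spaces $\mathrm L^p(0,\pi)$, $2\le p<\infty$, used in \cite{AP}.

\section{Concluding remarks}

For the Dirichlet heat equation with singular memory, condition \eqref{S} is the
exact limit on how compact a null controlling operator can be. For the integral
operators of \cite{AP}, approximate controllability can be improved to exact
controllability onto $D(\A)$ with a kernel of class $C^{1/2}$. With any kernel of
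higher H\"older class, even null controllability of the linear system is
impossible.

Two limits of the results should be kept in mind. First, Theorem \ref{main}
characterizes sequences of singular values and not individual operators. For a
given $\B$, condition \eqref{S} is necessary but not sufficient, as one sees by
taking $\B^*e_1=0$. Second, all statements concern the state at time $T$. We do not
claim that the solution remains at its target afterwards.

\appendix
\section{}

We prove here three elementary facts used above.

\begin{lem}\label{legendre}
A nonincreasing null sequence $(s_k)$ satisfies \eqref{S} if and only if
$\liminf_{r\to\infty}\Phi(r)/r^n>0$.
\end{lem}

\begin{proof}
Let $c>0$ be the infimum in \eqref{S}. For large $r$ and
$m=\lfloor(cr/e)^n\rfloor$,
$$\Phi(r)\ge\log(r^ms_1\cdots s_m)\ge m\log(crm^{-1/n})\ge m .$$
Conversely, suppose that $\Phi(r)\ge c_0r^n$ for large $r$. Then all $s_k$ are
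positive, since otherwise $\Phi(r)=O(\log r)$. For large $m$ and $r=1/s_m$,
$$\log(s_1\cdots s_m)=\Phi(r)-m\log r\ge\min_{x>0}\,(c_0x^n-m\log x)
=\frac mn\log\frac{ec_0n}m .$$
This gives \eqref{S}.
\end{proof}

The next lemma is a standard Gaussian averaging argument.

\begin{lem}\label{gauss}
Let $\varphi_1,\dots,\varphi_d$ be orthonormal in $\mathrm L^2(\Omega)$, with
$\sum_i\varphi_i(x)^2\le Ld$ on $\Omega$. Then their span contains $y\ne0$ with
$\|y\|_{\mathrm L^1}\ge\|y\|/(2\sqrt L)$.
\end{lem}

\begin{proof}
Let $y$ be the combination of the $\varphi_i$ with independent standard Gaussian
coefficients, and put $Y=(\sum_i\varphi_i^2)^{1/2}$. Then
$\mathbb E\|y\|\le\sqrt d$, while
$$\mathbb E\|y\|_{\mathrm L^1}=\sqrt{\frac2\pi}\int_\Omega Y\dd x
\ge\sqrt{\frac2{\pi Ld}}\int_\Omega Y^2\dd x>\frac{\sqrt d}{2\sqrt L}.$$
So $\|y\|_{\mathrm L^1}>\|y\|/(2\sqrt L)$ with positive probability.
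\end{proof}

The last lemma is the greedy construction behind Kraft's inequality.

\begin{lem}\label{kraft}
Let $2^q\ge d_1\ge\dots\ge d_N$ be powers of two with $\sum_id_i\ge2^q$. For some
$N'\le N$, the set $I_q=\{2^q,\dots,2^{q+1}-1\}$ is a disjoint union of sets
$P_1,\dots,P_{N'}$, where $P_i$ is the intersection of $I_q$ with a residue class
modulo $2^q/d_i$.
\end{lem}

\begin{proof}
Choose the sets in order. Each modulus divides the later ones, so
$P_1\cup\dots\cup P_{i-1}$ is a union of classes modulo $2^q/d_i$. If it is not all
of $I_q$, then a whole class is still free, and we take it as $P_i$. Since
$|P_i|=d_i$, the process exhausts $I_q$ after at most $N$ steps.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} S. Arora and R. Ponce, \emph{Controllability problem of an evolution
equation with singular memory}, arXiv preprint, April 2025.

\bibitem{BI} V. Barbu and M. Iannelli, \emph{Controllability of the heat equation
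with memory}, Differential Integral Equations \textbf{13} (2000), 1393--1412.

\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang and E. Zuazua, \emph{Controllability of
evolution equations with memory}, SIAM J. Control Optim. \textbf{55} (2017),
2437--2459.

\bibitem{CG} B. D. Coleman and M. E. Gurtin, \emph{Equipresence and constitutive
equations for rigid heat conductors}, Z. Angew. Math. Phys. \textbf{18} (1967),
199--208.

\bibitem{Do} R. G. Douglas, \emph{On majorization, factorization, and range
inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. \textbf{17}
(1966), 413--415.

\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability
theorems for linear parabolic equations in one space dimension}, Arch. Rational
Mech. Anal. \textbf{43} (1971), 272--292.

\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Introduction to the Theory of
Linear Nonselfadjoint Operators}, Amer. Math. Soc., Providence, 1969.

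\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, \emph{Remarks on non
controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var.
\textbf{19} (2013), 288--300.

\bibitem{HP} A. Halanay and L. Pandolfi, \emph{Approximate controllability and lack
of controllability to zero of the heat equation with memory}, J. Math. Anal. Appl.
\textbf{425} (2015), 194--211.

\bibitem{JP} B. Jacob and J. R. Partington, \emph{On controllability of diagonal
systems with one-dimensional input space}, Systems Control Lett. \textbf{55}
(2006), 321--328.

\bibitem{Pa} L. Pandolfi, \emph{Controllability properties for equations with
memory of fractional type}, arXiv:1904.03940.

\bibitem{Pe} T. Penzl, \emph{Eigenvalue decay bounds for solutions of Lyapunov
equations: the symmetric case}, Systems Control Lett. \textbf{40} (2000), 139--144.

\bibitem{Pr} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications},
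Birkh\"auser, Basel, 1993.

\bibitem{Ru} W. Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer.
Math. Soc. \textbf{10} (1959), 855--859.

\bibitem{Se} R. Seeley, \emph{An estimate near the boundary for the spectral
function of the Laplace operator}, Amer. J. Math. \textbf{102} (1980), 869--902.

\bibitem{SV} D. A. Souza and R. Vanlaere, \emph{Lack of null-controllability and of
regularizing effect for the heat equation with space-dependent memory},
arXiv:2612.26463.

\bibitem{TW} A. Townsend and H. Wilber, \emph{On the singular values of matrices
with high displacement rank}, Linear Algebra Appl. \textbf{548} (2018), 19--41.

\bibitem{Tr} R. Triggiani, \emph{On the lack of exact controllability for mild
solutions in Banach spaces}, J. Math. Anal. Appl. \textbf{50} (1975), 438--446.

\bibitem{WZZ} G. Wang, Y. Zhang and E. Zuazua, \emph{Observability for heat
equations with time-dependent analytic memory}, arXiv:2101.10615.

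\end{thebibliography}
\end{document}
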